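# Near-optimal Bayesian regret from a belief tree of constant size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-optimal exploration requires planning in a tree of beliefs. This is expensive even for the finite-horizon Bernoulli bandit with independent Beta priors, where dynamic programming takes time exponential in the number of arms. We show that, when the Beta parameters are at least one, the optimal Bayesian *regret* can be attained to within any factor $1+\epsilon$. The algorithm is deterministic and runs in time $f(\epsilon)$ times a fixed polynomial in the horizon and the input size. It follows a finite-horizon index until the leading arm is well known, and then searches one tree whose size depends only on $\epsilon$. The guarantee has no additive term and holds for every horizon and every number of arms.

## 1 Introduction

A Bayesian agent can explore optimally by planning in the tree of its future beliefs (Duff, 2002). Dimitrakakis (2009) asked how much of this tree must be searched, and suggested that value bounds and the smoothness of Bayesian updating should make much of it unnecessary. His algorithms, like sparse sampling (Kearns et al., 2002), remain exponential in the horizon in the worst case.

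We answer this question for the canonical instance, the finite-horizon Beta–Bernoulli bandit. Performance is measured by regret, because total reward is often insensitive to the quality of exploration. With a fixed number of arms and regular priors, the optimal reward over $T$ steps is of order $T$, while the optimal regret is of order $\log^2T$ (Lai, 1987). A policy can therefore collect a fraction $1-\epsilon$ of the optimal reward and still exceed the optimal regret by an unbounded factor. To our knowledge, no polynomial-time approximation scheme for the regret has been published.

The rest of this section sets up the problem. Section 2 contains the algorithm and the main theorem, and Section 3 discusses related work. Complete proofs are in the appendices.

### 1.1 Bernoulli Bandits

There are $n\ge2$ arms and $T$ steps. At step $t$ we pull an arm $a_t$ and receive a Bernoulli reward with mean $\theta_{a_t}$. The parameters $\theta_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$ are independent. We call $m_i=\alpha_i+\beta_i$ the *count* of arm $i$, and write $\mu_i$ and $\sigma_i$ for the mean and standard deviation of $\theta_i$.

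### 1.2 Belief Trees and Regret

A *hyper-state* $\omega$ consists of the current posteriors and the number $h$ of remaining steps. All symbols refer to the current hyper-state. With $\theta^*=\max_i\theta_i$, the value and the regret of a policy $\pi$ are
$$V^\pi=\mathbf E\sum_{t=1}^h\theta_{a_t},\qquad R^\pi=h\,\mathbf E\theta^*-V^\pi .$$
Their optimal values are $V^*$ and $R^*$. We write $V^*(A)$ for the optimal value when only the arms in $A$ may be used. Backwards induction computes $V^*$, but visits $\binom{h+2n}{2n}$ distinct beliefs.

### 1.3 Indices

The finite-horizon index of an arm (Bradt et al., 1956) is
$$\nu=\max_{1\le\tau\le h}\frac{\mathbf E[\tau\theta]}{\mathbf E\tau},$$
where $\tau$ ranges over stopping times for the outcomes of that arm. Thus $\mu\le\nu<1$, and
$$\mathbf E[\tau'(\theta-\nu)]\le0\quad\text{for every randomised stopping time }0\le\tau'\le h,\tag{1}$$
with equality for a maximiser $\tau$. Fix a maximiser. Pulling the arm $\tau$ times is called a *trial*. The share of trial time spent on runs that are abandoned is
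$$\phi=\mathbf E[\tau;\tau<h]\,/\,\mathbf E\tau .$$
Both $\nu$ and $\tau$ can be computed exactly in polynomial time, by linear programming over the $O(h^2)$ posteriors of the arm; see also Niño-Mora (2011).

### 1.4 Bounds on the Value Function

Let $U_i(y)=\max_{0\le\tau\le h}\mathbf E[\tau(\theta_i-y)]$. This function is convex, equals $h(\mu_i-y)$ for $y\le0$, and vanishes for $y\ge\nu_i$. Hence there are independent random variables $Y_i\in[0,\nu_i]$ such that
$$\mathbf E(Y_i-y)_+=U_i(y)/h\le\mathbf E(\theta_i-y)_+\quad\text{for all }y.\tag{2}$$
Put $Y_B=\max_{i\in B}Y_i$, with $Y_\emptyset=0$. Let $r$ be the posterior mean of arm 1 after $h$ pulls, and define
$$g(y)=\mathbf E(y-r)_+,\qquad G(y)=\mathbf E(y-\theta_1)_+,\qquad\rho=\mathbf E\theta^*-\mu_1 .$$
Then $g\le G$, and $h\rho$ is the regret of always pulling arm 1.

**Proposition 1.** *If the arms are partitioned into $A\ni1$ and $B$, then*
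$$V^*\le V^*(A)+h\,\mathbf Eg(Y_B),\qquad\mathbf EG(Y_B)\le\rho .$$

*Outline.* Replacing arm $i$ by a known arm of value $Y_i$ cannot lower the expected optimal value. A known arm of value $y$ adds at most $g(y)$ per step.

## 2 Complexity of near-optimal exploration

Our main result is the following. The lemmas leading to it are outlined here and proved in Appendix A.

**Theorem 1.** *There are a computable function $f$ and a deterministic algorithm with the following property. Given $T$, $\epsilon\in(0,1)$ and rational parameters $\alpha_i,\beta_i\ge1$ of total bit length $\mathsf b$, the algorithm plays a policy $\pi$ with*
$$R^\pi\le(1+\epsilon)R^* .$$
*Its total running time is $f(\epsilon)(nT\mathsf b)^{O(1)}$, with an absolute exponent. Apart from single-arm calculations, it searches at most one tree, which has at most $f(\epsilon)$ nodes.*

**Algorithm 1** (Index play followed by tree search). The threshold $\eta>0$ depends only on $\epsilon$.

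1. If $h=0$, stop. Otherwise compute all indices, and relabel the arms so that arm 1 has the largest.
2. If $m_1<\eta h$, run the trial of arm 1, update the hyper-state and return to step 1.
3. Otherwise discard all but a bounded number of arms (Lemmas 4 and 5).
4. Solve the coarse belief tree of the remaining arms (Lemma 6), and follow its policy to the end.

### 2.1 Assumptions and Notation

**Assumption 1.** *For every arm, $\alpha_i,\beta_i\ge1$.*

This includes the uniform prior and is preserved by updating. It makes every posterior log-concave.

Put $v(x)=x(1-x)$. For a single arm, let
$$S(y)=\mathbf P(\theta>y),\qquad\ell(y)=\mathbf E[\theta-y\mid\theta>y].$$
A point $y$ is *$q$-central* for the arm if $q\le S(y)\le1-q$. The letters $c,C$ denote positive constants that may change from line to line. They are effectively computable, and never depend on $n$, $h$ or the priors.

### 2.2 Index Play

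Following the largest index is not optimal at a finite horizon (Berry and Fristedt, 1985). The first lemma bounds the loss by a fraction of the regret that the trial itself incurs. It holds for arbitrary independent priors.

**Lemma 1.** *Let arm 1 have the largest index at $\omega$. Let $\omega'$ be the hyper-state after its trial, and let $\Delta=\mathbf E[\tau(\theta^*-\theta_1)]$. Then*
$$(1-\phi)\Delta+\mathbf ER^*(\omega')\le R^*(\omega).$$

*Outline.* Run the trial, then imitate an optimal policy while reusing the outcomes already seen. By (1), the only loss comes from pulls that an abandoned trial pushes past the horizon.

The next lemma separates arms whose count is small compared with the horizon from the rest.

**Lemma 2.** *The following hold for a single arm.*

*(a) For every $\Lambda\ge1$ there is $\eta>0$ such that $m<\eta h$ implies $\ell(\nu)\ge\Lambda\sqrt{v(\nu)/h}$.*

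*(b) For every $\epsilon>0$ there is $\Lambda$ such that $\ell(\nu)\ge\Lambda\sqrt{v(\nu)/h}$ implies $\phi\le\epsilon$.*

*(c) For every $\eta>0$ there is $q>0$ such that $m\ge\eta h$ implies that $\nu$ is $q$-central.*

*Outline.* The conditional mean of $\tau$ varies at most quadratically with $\theta$. Together with equality in (1), this gives (a) and (c). For (b), a trial that wasted much time could be improved by switching to a sequential test, contradicting (1).

### 2.3 A Lower Bound on the Regret

Once the leading arm has a large count, the remaining data cannot remove most of the uncertainty about it. This fixes the scale of the optimal regret.

**Lemma 3.** *Let arm 1 have the largest index, and let $m_1\ge\eta h$.*

*(a) For every $\delta>0$ there are $q=q(\eta,\delta)>0$ and a point $y_0<\mu_1$, $q$-central for arm 1, such that $g\le\delta G$ on $[0,y_0]$.*

*(b) There is $c_0=c_0(\eta)>0$ such that $R^*\ge c_0h\rho$.*

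*Outline.* The posterior mean has a much lighter lower tail than $\theta_1$. At central points, a two-point testing bound separates $g$ from $G$. Proposition 1 then gives (b).

### 2.4 Pruning the Arms

We may now spend an additive error that is a small multiple of $h\rho$. The first step removes arms with low indices or small counts.

**Lemma 4.** *Let arm 1 have the largest index, let $m_1\ge\eta h$, and let $\delta>0$. There are $\eta',C'>0$, depending only on $\eta$ and $\delta$, and a set $A\ni1$ computable in polynomial time, such that*
$$V^*-V^*(A)\le2\delta h\rho .$$
*Moreover, either $A=\{1\}$, or for some $s\le C'\rho$,*
$$m_i\ge\eta'h\quad\text{and}\quad|\mu_i-\mu_1|+\sigma_i\le s\qquad\text{for all }i\in A.\tag{3}$$

*Outline.* Apply Proposition 1. Lemma 3(a) handles low indices. An arm of small count adds far more to $\rho$ than it can add to the value.

The set $A$ may still be large, but its members can stand in for one another.

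**Lemma 5.** *Assume (3). For every $\delta'>0$ one can find in polynomial time a set $A'\subseteq A$ of size at most $K(\eta',\delta')$ with $V^*(A)-V^*(A')\le\delta'hs$.*

*Outline.* Group the arms by rounded mean and count. One real arm imitates all the lightly sampled arms of its group.

### 2.5 Search in a Coarse Tree

**Lemma 6.** *Let $A'$ be a set of at most $K$ arms satisfying (3), and let $\delta'>0$. A policy of value at least $V^*(A')-\delta'hs$ can be found by backwards induction on a tree whose size is bounded in terms of $K,\eta',\delta'$. The transition probabilities and rewards at each node are computable in polynomial time.*

*Outline.* Pull the arms in a bounded number of blocks, and observe only a rounded success count for each block.

**Proof of Theorem 1.** By Lemma 2(a,b), choose $\eta$ so that $m_1<\eta h$ implies $\phi\le\epsilon/2$.

Consider a hyper-state at which step 3 is reached. Apply Lemma 4 with $\delta=c_0\epsilon/8$. If $A=\{1\}$, pull arm 1 to the end. Otherwise apply Lemmas 5 and 6 with $\delta'=c_0\epsilon/(8C')$. The total loss is at most $c_0\epsilon h\rho/2$, which is at most $\epsilon R^*/2$ by Lemma 3(b).

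We now show by induction on $h$ that $(1-\epsilon/2)R^\pi\le R^*$ at every hyper-state. The case of step 3 has just been treated. In step 2 the horizon decreases, so Lemma 1 gives
$$(1-\epsilon/2)R^\pi(\omega)\le(1-\epsilon/2)\Delta+\mathbf ER^*(\omega')\le R^*(\omega).$$
The regret bound follows because $(1-\epsilon/2)^{-1}\le1+\epsilon$. The algorithm computes at most $nT$ indices and solves at most one tree, whose size is bounded in terms of $\epsilon$. ∎

## 3 Conclusions and related work

Exact solutions are known for one unknown arm (Bradt et al., 1956) and for infinite-horizon geometric discounting (Gittins, 1979). At a finite horizon, the index has been proposed as a substitute for the Bayes-optimal policy (Niño-Mora, 2011; Kaufmann, 2018), and Lattimore (2016) bounded its frequentist regret for Gaussian rewards. Asymptotically optimal Bayesian regret is known for a fixed number of arms (Lai, 1987) and for infinitely many uniform arms (Bonald and Proutière, 2013). Those results fix the prior and let the horizon grow. Theorem 1 is uniform over horizons, numbers of arms and priors satisfying Assumption 1.

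Among approximation algorithms, Farias and Madan (2011) and Guha and Munagala (2013) obtain constant fractions of the optimal reward, the latter essentially one half. Ma (2018) treats more general Markovian arms. Such guarantees do not control regret. The closest result in spirit is that of Sellke and Valiant (2026), who prove that Thompson sampling makes at most twice the optimal expected number of suboptimal pulls. That objective ignores the size of each mistake, and the factor is fixed.

Several of our tools have precedents. Lemma 1 adapts the interchange and fair-charge arguments for the Gittins index (Gittins, 1979; Weber, 1992); the new step is to charge the error to the regret. Proposition 1 is a finite-horizon counterpart of the Whittle integral bound (Whittle, 1980; Brown and Smith, 2013). It plays the role of the sampled-model upper bound of Dimitrakakis (2009), with $Y_i$ in place of $\theta_i$. Rounded types and block policies are standard in approximation schemes for stochastic packing and probing (Bhalgat et al., 2011; Fu et al., 2018).

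We have shown that a bounded amount of joint lookahead suffices for nearly optimal regret in the Beta–Bernoulli bandit. The function $f$ produced by the proof is enormous, so this is a statement about complexity and not a practical method. Our argument does not give polynomial dependence on $1/\epsilon$, and it does not cover arbitrary priors or general MDPs.

## A Proofs of the main results

Facts (B1)–(B6) and Lemma 7 are in Appendix B. We write $\mathbf E_x$ for expectation given $\theta=x$. Each arm is thought of as having a tape of outcomes, which its successive pulls reveal.

### Proof of Proposition 1

Let $x$ be a nonempty collection of independent arms, some of which may be known. Let $F_h(x,y)$ be the optimal value after adding a known arm of value $y\in[0,1]$.

A policy can be extended by one step by repeating the arm of a uniformly chosen earlier step. Hence $F_h/h$ is nondecreasing in $h$.

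As a function of $y$, $F_h/h$ is convex, nondecreasing and 1-Lipschitz, and it equals 1 at $y=1$. It is therefore a mixture of functions $y\mapsto\max(y,y')$.

For an arm with posterior $z$, write $U_h(z,y)$ and $Y_h(z)$ for the objects of Section 1.4. Since $U_h(z,y)=F_h(z,y)-hy$, the ratio $U_h/h$ is nondecreasing in $h$. So $Y_h(z)$ dominates $Y_{h-1}(z)$ in the increasing convex order.

We claim that
$$V_h^*(x,z)\le\mathbf EF_h(x,Y_h(z)).$$
For $h=1$ this is an equality. For $h>1$, consider the first pull of an optimal policy. If it belongs to $x$, the claim follows from the induction hypothesis, the ordering just noted, and the Bellman inequality for $F_h$.

Suppose instead that it pulls $z$, which has mean $\mu$ and moves to $z'$. Put $\psi=F_{h-1}(x,\cdot)/(h-1)$. Then
$$V_h^*(x,z)\le\mu+(h-1)\mathbf E\psi(Y_{h-1}(z'))\le h\,\mathbf E\psi(Y_h(z))\le\mathbf EF_h(x,Y_h(z)).$$
It suffices to check the middle inequality for $\psi=\max(\cdot,y')$. There it is the Bellman inequality $\mu-y'+\mathbf EU_{h-1}(z',y')\le U_h(z,y')$. This proves the claim.

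Applying the claim to each arm of $B$ gives $V^*\le\mathbf EF_h(A,Y_B)$. Now take an optimal policy for $F_h(A,y)$. Replace each pull of the known arm by a pull of arm 1 whose outcome is ignored. Step $t$ loses at most $\mathbf E(y-r_t)_+$, where $r_t$ is the posterior mean of arm 1 given the outcomes used so far. By optional stopping and Jensen's inequality this is at most $g(y)$. Thus $F_h(A,y)\le V^*(A)+hg(y)$.

Finally, $G(\max_iy_i)$ is nondecreasing and convex in each $y_i$. So (2) gives $\mathbf EG(Y_B)\le\mathbf EG(\max_{i\ne1}\theta_i)=\rho$. ∎

### Proof of Lemma 1

Write $\nu=\nu_1$ and $\Theta=\max_{i\ne1}\theta_i$. Let $\pi^*$ be a deterministic optimal policy, and let $N_i$ count its pulls of arm $i$. Given the other tapes, $N_i$ is a stopping time for tape $i$. Since all indices are at most $\nu$, (1) gives
$$\mathbf E[(N_1\wedge\tau)(\theta_1-\nu)]\le0,\qquad\mathbf E[N_i(\theta_i-\nu);\tau=h]\le0\quad(i\ne1).$$
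Consequently,
$$V^*-h\nu\le\mathbf E\Big[(N_1-\tau)_+(\theta_1-\nu)+\sum_{i\ne1}N_i(\theta_i-\nu);\ \tau<h\Big].\tag{4}$$

Let $\pi'$ run the trial and then simulate $\pi^*$ from the start, on the same tapes. It skips the first $\tau$ pulls of arm 1, whose outcomes it knows, and continues until the horizon.

The trial contributes zero to $V^{\pi'}-h\nu$. If $N_1\ge\tau$, then $\pi'$ makes every pull counted in (4). Otherwise it misses $\tau-N_1\le\tau$ of them, all on other arms. As $\tau$ is independent of $\Theta$,
$$V^*-V^{\pi'}\le\mathbf E[\tau;\tau<h]\,\mathbf E(\Theta-\nu)_+ .$$
On the other hand, independence and $\mathbf E[\tau\theta_1]=\nu\,\mathbf E\tau$ give
$$\Delta\ge\mathbf E[\tau(\Theta-\theta_1);\Theta>\nu]=\mathbf E\tau\;\mathbf E(\Theta-\nu)_+ .$$
Therefore $\Delta+\mathbf ER^*(\omega')\le R^{\pi'}\le R^*(\omega)+\phi\Delta$. ∎

### Proof of Lemma 2

Equality in (1) reads
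$$\mathbf E[\tau(\theta-\nu)_+]=\mathbf E[\tau(\nu-\theta)_+].\tag{5}$$

**(a)** Constants here depend on $\Lambda$. Put $u=\sqrt{v(\nu)/h}$ and suppose that $\ell(\nu)<\Lambda u$. We show that $m\ge ch$.

Let $p$ be the density of $\theta$, and let $\bar p=\max_{x\ge\nu}p(x)$. Then $\mathbf E(\theta-\nu)_+\ge S(\nu)^2/(2\bar p)$, so $S(\nu)\le2\bar p\,\ell(\nu)$. By Lemma 7 and (B2), the left side of (5) is at most
$$CS(\nu)\ell(\nu)\,\mathbf E_\nu\tau\le C\bar pu^2\,\mathbf E_\nu\tau .$$
By (B1) and unimodality, $p\ge\bar p/8$ on $[\mu,\nu]$. By Lemma 7, the right side of (5) is therefore at least
$$\frac{\bar p\,\mathbf E_\nu\tau}{8}\int_0^{\nu-\mu}\frac{x\,dx}{4+8x^2/u^2}=\frac{\bar pu^2\,\mathbf E_\nu\tau}{128}\log\Big(1+\frac{2(\nu-\mu)^2}{u^2}\Big).$$
Hence $\nu-\mu\le Cu$. By (B1) and (B3),
$$c\sigma\le\mathbf E(\theta-\mu)_+\le\nu-\mu+\ell(\nu)\le Cu .$$
Also $hu^2=v(\nu)\le v(\mu)+Cu$, so $u^2\le2v(\mu)/h+C/h^2$. With (B4), these bounds give $\sigma^2\le C\sigma^2(m/h+m^2/h^2)$. Thus $m\ge ch$.

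**(b)** Constants here are absolute unless subscripted. Abbreviate $\ell=\ell(\nu)$, $v=v(\nu)$ and $S=S(\nu)$. We have $\ell\le1-\nu$ and $\ell\le\ell(0)=\mu\le\nu$. Hence $\ell^2\le v$ and $\ell\le2v$. Define
$$X=\frac{\theta-\nu}{\ell},\qquad L=\Big\lceil\frac v{\ell^2}\Big\rceil\le\frac{2v}{\ell^2}\le\frac{2h}{\Lambda^2},\qquad w=\frac{S\,\mathbf E_\nu[\tau\wedge L]}L .$$
We show that $\mathbf E\tau\ge chw$, while $\mathbf E[\tau;\tau<h]$ is a small multiple of $hw$.

*Step 1: basic estimates.* By Lemma 7, $\mathbf E_\theta[\tau\wedge L]$ is within a factor $4+16X^2$ of $Lw/S$. For $t\ge L$ we also have $\tau\wedge t\le(t/L)(\tau\wedge L)$. Integrating with (B2), we obtain, for $t\ge L$, $k\ge1$ and $\delta\le1/2$,
$$\mathbf E[(\tau\wedge t)(1+X^2);X>-k]\le C_ktw,\qquad\mathbf E[\tau;|X|\le\delta]\le C\delta hw.\tag{6}$$
By (5), $\mathbf E[\tau X_-]=\mathbf E[\tau X_+]\le Chw$. It follows that
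$$\mathbf E[\tau\wedge t]\le C_ktw+\mathbf E[\tau X_+]/k\le C_ktw+Chw/k.\tag{7}$$
In particular $\mathbf E\tau\le Chw$. Since $\mathbf EX_+=S$, Cauchy–Schwarz and (B2) give $\mathbf E[X_+/(4+16X^2)]\ge cS$. So
$$\mathbf E[(\tau\wedge L)X_+]\ge cLw.\tag{8}$$

*Step 2: a competing rule.* Fix $0\le t<h$ and $\lambda\ge1$, and put $b=\lambda v/\ell$. Follow $\tau$ up to time $t$. If it has not stopped, continue until the new outcomes $x_j$ satisfy $\sum_j(x_j-\nu)\le-b$, or until the horizon.

If $X\le0$, Wald's identity shows that the continuation has expected centred reward at least $-(b+1)\ge-3\lambda L\ell$. If $X>0$, then $v(\theta)\le v+\ell X$. By (B5), the continuation stops early with probability at most
$$\frac{v(\theta)}{b\ell X}\le\frac{1+2X}{\lambda X}.$$
By (1), this rule does no better than $\tau$. Therefore
$$\mathbf E[(\tau-t)_+X]\ge\mathbf E\Big[(h-t)X_+-\frac h\lambda(1+2X)\mathbf 1_{X>0}-3\lambda L;\ \tau>t\Big].\tag{9}$$

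*Step 3: the total time.* Average (9) over $t=0,\dots,L-1$. Using (6), (8) and the first inequality of (7), we get
$$\mathbf E[\tau X_+]\ge c(h-L)w-Chw/\lambda-3\lambda\big(CLw+\mathbf E[\tau X_+]\big).$$
Take $\lambda$ to be a large absolute constant, and then take $\Lambda$ large. This gives $\mathbf E[\tau X_+]\ge chw$. Since $\mathbf E[\tau X_+^2]\le Chw$, Cauchy–Schwarz yields $\mathbf E\tau\ge chw$.

*Step 4: the abandoned time.* Now take $t=\lceil\sqrt{Lh}\,\rceil$ and $\lambda=\sqrt{t/L}$. Then $L\le t\le3h/\Lambda$ and $L/t\le2/\Lambda$. In (9), use $(\tau-t)_+\le(h-t)\mathbf 1_{\tau>t}$ and $\mathbf 1_{\tau>t}\le(\tau\wedge t)/t$. With (6) and $\mathbf E\tau\le Chw$, this gives
$$\mathbf E[(\tau-t)_+X_-]\le Chw\,(1/\lambda+\lambda L/t)\le Chw/\sqrt\Lambda .$$
On $\{\tau<h\}$ the posterior mean of $X$ at time $\tau$ is nonpositive, since otherwise one more pull would violate (1). Hence
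$$\mathbf E[\tau|X|;2t<\tau<h]\le2\,\mathbf E[\tau X_-;\tau>2t]\le4\,\mathbf E[(\tau-t)_+X_-].$$
Split $\mathbf E[\tau;\tau<h]$ into the part with $\tau\le2t$, the part with $|X|\le\delta$, and the remainder. By (7), (6) and the last two displays,
$$\phi\le\frac{C_k}\Lambda+\frac Ck+C\delta+\frac C{\delta\sqrt\Lambda}.$$
Choose $k$ and $\delta$ first, and then $\Lambda$.

**(c)** Constants here depend on $\eta$. Put $\xi=(\theta-\mu)/\sigma$. By Lemma 7 and (B4), $\mathbf E_\theta\tau$ is within a factor $C(1+\xi^2)$ of $\mathbf E_\mu\tau$. Since $\nu\ge\mu$, (5) gives
$$c\le\mathbf E\frac{\xi_-}{1+\xi^2}\le C\,\mathbf E[\xi_+(1+\xi^2);\theta>\nu]\le C\sqrt{S(\nu)} .$$
The outer inequalities use Cauchy–Schwarz, $\mathbf E\xi_-\ge c$, and the moment bounds from (B1). Also $1-S(\nu)\ge\mathbf P(\theta\le\mu)\ge1/e$. ∎

### Proof of Lemma 3

We drop the subscript 1.

**(a)** Let $z(x)=\sqrt m\,(\mu-x)/\sqrt{v(x)}$. Put $a=\sqrt{mv(\mu)}\ge1/\sqrt2$ and $t=\operatorname{logit}\mu-\operatorname{logit}x$. Then $z=2a\sinh(t/2)$. So $z$ decreases in $x$, and $dz/dt\le a(1+|z|)$. Define $y_0$ by $z(y_0)=Z$, for an integer $Z>2/\sqrt\eta$ to be chosen.

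The density of $\operatorname{logit}\theta$ at $\operatorname{logit}x$ is
$$v(x)p(x)=v(\mu)p(\mu)\,e^{-m\,\mathrm{kl}(\mu,x)}\ge\frac a8\,e^{-z(x)^2},$$
by (B1), (B4) and (B6). Thus $z(\theta)$ has density at least $e^{-z^2}/(8(1+|z|))$. It follows that $y_0$ is $q$-central, with $q$ depending only on $Z$.

Let $N$ be the number of successes in $h$ pulls, so that $hr-N=m(\mu-r)$. By (B4), the resulting posterior standard deviation $\sigma'$ is at most $\min\{\sqrt{v(r)/h},\,2v(r)\}$. By (B1) and Chebyshev's inequality, the event $\mathcal E=\{r-2\sigma'\le\theta\le r\}$ has posterior probability at least $1/e-1/4>1/9$.

On $\mathcal E$ we have $v(\theta)\le5v(r)$. If also $r\le y_0$, then
$$h\theta-N=m(\mu-r)-h(r-\theta)\ge(Z\sqrt\eta-2)\sqrt{hv(r)}\ge(Z\sqrt\eta-2)\sqrt{hv(\theta)/5}.$$
Given $\theta$, such a deviation has probability at most $5/(Z\sqrt\eta-2)^2$. Hence, for $y\le y_0$,
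$$g(y)\le9\,\mathbf E[(y-r)_+;\mathcal E]\le9\,\mathbf E[(y-\theta)_+;\mathcal E,\ r\le y_0]\le\frac{45\,G(y)}{(Z\sqrt\eta-2)^2}.$$
Choose $Z$ so that the last factor is at most $\delta$.

**(b)** Take $y_0$ from (a) with $\delta=1/2$. By Lemma 2(c), every $y\in[y_0,\nu]$ is $q$-central for some $q=q(\eta)$. Conditioning on $N$ gives
$$G(y)-g(y)=\sum_{k=0}^h\min\big\{\mathbf E[(\theta-y)_+;N=k],\ \mathbf E[(y-\theta)_+;N=k]\big\}.$$
Let $I_-$ be the interval between the $q/4$ and $q/2$ quantiles of $\theta$. Let $I_+$ be the interval between the $1-q/2$ and $1-q/4$ quantiles. Each has mass $q/4$ and, by (B1), lies at distance at least $q\sigma/2$ from $y$.

For $x\in I_-$ and $x'\in I_+$, (B3) and (B6) give $h\,\mathrm{kl}(x,x')\le Ch\sigma^2/v(\mu)\le C$. By convexity, the laws of $N$ given $I_-$ and given $I_+$ have divergence at most $C$. By (B6) their overlap is at least $c$. So $G(y)-g(y)\ge c\sigma$, while $G(y)\le C\sigma$ by (B3).

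Thus $g\le(1-c_0)G$ on all of $[0,\nu]$. Apply Proposition 1 with $A=\{1\}$. Since $Y_B\le\nu$, we obtain $V^*\le h\mu+(1-c_0)h\rho$, which is the claim. ∎

### Proof of Lemma 4

Take $y_0$ from Lemma 3(a). Let $\Lambda$ be large, and let $\eta'\le\eta$ be a threshold supplied by Lemma 2(a) for this $\Lambda$. Define
$$A=\{i:\nu_i>y_0,\ m_i\ge\eta'h\},\qquad W=\{i:\nu_i>y_0,\ m_i<\eta'h\}.$$
Then $1\in A$. The test $\nu_i>y_0$ is equivalent to $z(\nu_i)<Z$, which reduces to rational comparisons. Let $B$ be the complement of $A$. Until $\Lambda$ is fixed, constants depend only on $\eta$ and $\delta$.

For $i\in W$, put $\ell_i=\ell_i(y_0)$. By (2) and (B2),
$$\ell_i\,\mathbf P(Y_i>y_0)\le\mathbf E(\theta_i-y_0+\ell_i)_+\le e\,\ell_iS_i(y_0).$$
Let $P=\min\{1,\sum_{i\in W}S_i(y_0)\}$. Only arms in $W$ can make $Y_B$ exceed $y_0$, and $g(Y_B)\le G(\nu_1)\le C\sigma_1$. So Proposition 1 and Lemma 3(a) give
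$$\big(V^*-V^*(A)\big)/h\le\delta\rho+C\sigma_1P.\tag{10}$$

For $i\in W$, the point $\nu_i\in(y_0,\nu_1]$ is central for arm 1. Hence $v(\nu_i)\ge cv(\mu_1)\ge ch\sigma_1^2$. By (B2) and Lemma 2(a),
$$\ell_i\ge\ell_i(\nu_i)\ge\Lambda\sqrt{v(\nu_i)/h}\ge c\Lambda\sigma_1 .$$
By (B2) and independence, with probability at least $cP$ some $i\in W$ has $\theta_i>y_0+\ell_i/2$. Since $\mu_1-y_0\le C\sigma_1$, for large $\Lambda$ we get
$$\rho\ge\mathbf E\big(\max_{i\in W}\theta_i-\mu_1\big)_+\ge c\Lambda\sigma_1P .$$
Fix $\Lambda$ so large that the last term of (10) is at most $\delta\rho$.

Now let $i\in A\setminus\{1\}$. By Lemma 2(c), $\nu_i$ is central for arm $i$, with a constant depending on $\eta'$. Since $\nu_i>y_0$, independence and (B3) give
$$\rho\ge\mathbf E[(\theta_i-\nu_i)+(y_0-\theta_1);\ \theta_i>\nu_i,\ \theta_1<y_0]\ge c(\sigma_i+\sigma_1).$$
As $\nu_i$ is central for both arms, we also have $|\mu_i-\mu_1|\le C(\sigma_i+\sigma_1)$. This proves (3), with $s$ a rational upper bound on $\max_{i\in A}(|\mu_i-\mu_1|+\sigma_i)$ that is tight within a factor two. ∎

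### Proof of Lemma 5

Constants depend only on $\eta'$. Let $m=\min_{i\in A}m_i$, so that $h/m\le C$.

*Bounds for any policy.* Let $r_t$ be the posterior mean of the arm pulled at step $t$, just before the pull. It is at most $\mu_1+s$ plus $1/m$ times the number of earlier successes. Taking expectations and iterating gives $\mathbf Er_t\le e^{h/m}(\mu_1+s)$. The same argument applies to $1-r_t$. Hence
$$\mathbf Ev(r_t)\le C\big(\min\{\mu_1,1-\mu_1\}+s\big).$$
For an arm $j$ of count $m$, (B4) gives $v(\mu_j)\le2ms^2$ and $s\le2ms^2$. Also $\min\{\mu_1,1-\mu_1\}\le2v(\mu_j)+s$. Therefore
$$\sum_t\mathbf Ev(r_t)/m^2\le Cs^2.\tag{11}$$
The posterior means $\mu_i(t)$ are martingales, and (11) bounds their total expected quadratic variation. By Doob's inequality,
$$\mathbf E\sum_i\max_t(\mu_i(t)-\mu_i)^2\le Cs^2,\qquad\mathbf E(r_t-\mu_1)^2\le Cs^2.\tag{12}$$

Fix $\zeta\in(0,1)$. Call an arm *young* while it has been pulled fewer than $\zeta h$ times and its posterior mean has stayed within $\zeta s$ of its initial value. By (12), under any policy the expected number of arms that cease to be young is at most $C\zeta^{-2}$.

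*The subset.* Classify the arms by the cell containing $(\mu_i/s,\,m/m_i)$ in a grid of side $\zeta$. There are at most $C\zeta^{-2}$ classes. Keep $k=\lceil\zeta^{-4}\rceil$ arms from each class, or the whole class if it is smaller. These arms form $A'$.

*The simulation.* We play a real run on $A'$ while generating an imagined run of an optimal policy for $A$. Each imagined pull is served by one real pull.

Let $r'_t$ and $r_t$ be the posterior means of the imagined and the real arm, and let $d_t=r'_t-r_t$. From the real outcome $x_t$ and a private coin, generate $x'_t\sim\mathrm{Bernoulli}(r'_t)$, differing from $x_t$ with probability $|d_t|$. The imagined run then has the law of the optimal policy.

In a class that was kept whole, each arm serves itself. In any other class, one kept arm is *on duty* and serves all young imagined arms of that class. After such a pull, two rules apply:

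- If the imagined arm is no longer young, it is tied to the real arm, which serves it from then on.
- If either arm is no longer young, an unused kept arm of the class goes on duty.

If no unused arm is available, the real run continues arbitrarily, and the imagined run continues on private coins. By Markov's inequality this happens with probability at most $C\zeta^2$. By (12) and Cauchy–Schwarz, the subsequent steps lose at most $C\zeta hs$ in expectation. At those steps we set $d_t$, and the increments defined next, to zero.

*The discrepancy.* Let $n'_t$ and $n_t$ be the current counts of the imagined and the real arm. The two arms belong to one class, and their numbers of pulls differ by at most $\zeta h$. So
$$\kappa_t=\frac1{n'_t+1}-\frac1{n_t+1}\quad\text{satisfies}\quad|\kappa_t|\le\frac\zeta m+\frac{\zeta h}{m^2}\le\frac{C\zeta}m .$$
The pull changes the difference of their means by $I_t+J_t$, where
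$$I_t=\frac{x'_t-x_t-d_t}{n'_t+1},\qquad J_t=(x_t-r_t)\kappa_t .$$
We have $\mathbf E|I_t|\le2\,\mathbf E|d_t|/m$. The $J_t$ are martingale differences, and $\sum_t\mathbf EJ_t^2\le C\zeta^2s^2$ by (11).

Arms that serve themselves have $d_t=0$. Divide the other pulls into groups. Each pull of a young imagined arm starts a new group. If that pull ties the pair, all later pulls of the pair join its group.

At the first pull of a group, $|d_t|\le3\zeta s$. The group of a pull is known before its outcome. So the partial sums of $J_t$ within the groups are martingales, whose second moments add up to at most $C\zeta^2s^2$. At any fixed time, the largest of their absolute values therefore has expectation at most $C\zeta s$. Consequently,
$$\mathbf E|d_t|\le C\zeta s+\frac2m\sum_{u<t}\mathbf E|d_u| .$$
Iterating gives $\mathbf E|d_t|\le C\zeta s\,e^{2h/m}\le C\zeta s$. The total loss is at most $C\zeta hs$. Choose $\zeta$ so that $C\zeta\le\delta'$. ∎

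### Proof of Lemma 6

Constants depend only on $\eta'$. Let $\Gamma=\max_{i\in A'}|\theta_i-\mu_1|$, so that $\mathbf E\Gamma^2\le Ks^2$.

*Blocks.* Split the horizon into at most $D$ blocks of length $b=\lceil h/D\rceil$, the last possibly shorter. Simulate an optimal policy for $A'$. Whenever it needs an outcome that has not been seen, devote the next block to the arm concerned.

If $h\le D$, nothing is lost. Otherwise $b\le2h/D$, and each arm receives at most $b$ more pulls than under the optimal policy. Both policies make $h$ pulls, so their vectors of pull counts differ by at most $2Kb$ in $\ell_1$ norm. The loss is at most
$$2Kb\,\mathbf E\Gamma\le4K^{3/2}hs/D .$$
Fix $D$ so that this is at most $\delta'hs/2$.

*Reports.* Let $a_i=\sqrt{hv(\mu_i)}$ and $\zeta\in(0,1)$. Suppose a block of length $b'$ on arm $i$ has $N$ successes. Report $\lfloor N/\lceil\zeta a_i\rceil\rfloor$ if $|N-b'\mu_i|\le a_i/\zeta$, and report "overflow" otherwise. There are at most $C\zeta^{-2}$ possible reports.

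Generate outcomes in advance for all of the at most $KD$ arm–block pairs. Since
$$\operatorname{Var}N\le hv(\mu_i)+h^2\sigma_i^2\le Ca_i^2,$$
each pair overflows with probability at most $C\zeta^2$.

Define $\bar\theta_i$ by $\operatorname{logit}\bar\theta_i=\mathbf E\operatorname{logit}\theta_i$. A policy that sees only a report can draw a substitute outcome sequence from its conditional law given the report, under the parameter $\bar\theta_i$.

The true conditional law has weights proportional to $e^{N\operatorname{logit}\theta_i}$. Within a report other than overflow, $N$ varies by at most $\zeta a_i$. The two laws are therefore within total variation distance
$$\zeta a_i\,|\operatorname{logit}\theta_i-\operatorname{logit}\bar\theta_i| .$$
The variance of $\operatorname{logit}\theta_i$ is the sum of the trigamma function at $\alpha_i$ and at $\beta_i$. This is at most $2/\alpha_i+2/\beta_i=2/(m_iv(\mu_i))$. So the expected distance is at most $C\zeta$.

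Hence all substitutes can be coupled to equal the true outcomes, except with probability $CKD\zeta$. Feeding them to the block policy loses at most $2h\sqrt{\mathbf E\Gamma^2}\sqrt{CKD\zeta}$. For small $\zeta$ this is at most $\delta'hs/2$.

*The tree.* The best block policy based on reports is at least as good as this randomised policy. Backwards induction finds it on a tree of depth at most $D$ and branching factor at most $CK\zeta^{-2}$.

Given the reports, the arms remain independent. The probability of an arm's report sequence, and its conditional mean, are rational. They are computed in polynomial time by a forward recursion over the arm's total number of successes. ∎

## B Auxiliary inequalities

Let $\theta\in[0,1]$ have a log-concave density $p$, mean $\mu$ and standard deviation $\sigma$.

**(B1)** (Lovász and Vempala, 2007, Section 5.) We have $p\le1/\sigma$ and $p(\mu)\ge1/(8\sigma)$. The mean is $(1/e)$-central, and $\mathbf P(|\theta-\mu|>x\sigma)\le e^{1-x}$.

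**(B2)** The function $M(y)=\mathbf E(\theta-y)_+$ is log-concave (Prékopa, 1973), so $\ell=M/S$ is nonincreasing. Fix $y$ with $S(y)>0$ and write $\ell=\ell(y)$. For all real $x$,
$$M(y+x\ell)\le e^{-x}\ell S(y),\qquad S(y+x\ell)\le e^{1-x}S(y).$$
The first is the tangent bound for $\log M$. The second follows from $\ell S(y')\le M(y'-\ell)$.

The Paley–Zygmund inequality then gives $S(y+\ell/2)\ge cS(y)$. Also $p\le CS(y)/\ell$ on $[y-\ell/2,y+\ell/2]$, because $p\le S^2/M$ by log-concavity of $M$, and $M\ge\ell S(y)/2$ on this interval.

**(B3)** If $y$ is $q$-central, then, with constants depending only on $q$,
$$|y-\mu|\le C\sigma,\qquad c\sigma\le\mathbf E(\theta-y)_\pm\le C\sigma,\qquad c\le v(y)/v(\mu)\le C .$$
The first two follow from Chebyshev's inequality and $p\le1/\sigma$. For the third, $y\ge q\sigma$ gives $\mu\le Cy$, and Markov's inequality gives $y\le\mu/q$. The same argument applies to $1-y$ and $1-\mu$.

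**(B4)** For a Beta law with $\alpha,\beta\ge1$, direct calculation gives
$$\sigma^2=\frac{v(\mu)}{m+1},\qquad mv(\mu)\ge\frac12,\qquad\frac1{2m}\le\sigma\le2v(\mu).$$

**(B5)** (Dubins and Savage, 1965.) Let $Z_j$ be i.i.d. with mean zero and variance $s^2$. For $a,b>0$,
$$\mathbf P\Big(\exists k:\sum_{j\le k}Z_j\ge b+ak\Big)\le\frac{s^2}{s^2+ab}.$$

**(B6)** The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/v(y)$. Any two discrete laws satisfy $\sum_k\min(P_k,Q_k)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Bretagnolle and Huber, 1979).

The last tool is a Hellinger form of the usual sequential change of measure.

**Lemma 7.** *For a stopping time $\tau\le t$ and $x,y\in(0,1)$,*
$$\mathbf E_x\tau\le\Big(4+\frac{8t(x-y)^2}{\max\{v(x),v(y)\}}\Big)\mathbf E_y\tau .$$

*Proof.* Let $Z_k^2$ be the likelihood ratio of $x$ to $y$ after $k$ outcomes. Under $y$, the conditional mean of $Z_{k+1}$ is $(1-H)Z_k$, where
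$$2H=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2\le\frac{(x-y)^2}{\max\{v(x),v(y)\}}.$$
Let $\tau'$ be the minimum of $\tau$ and the first time that $Z_k\ge2$. Since $\mathbf E_yZ_{\tau'}^2=1$,
$$\mathbf E_y(Z_{\tau'}-1)^2=2(1-\mathbf E_yZ_{\tau'})=2H\,\mathbf E_y\sum_{k<\tau'}Z_k\le4H\,\mathbf E_y\tau .$$
As $Z^2\le4(Z-1)^2$ for $Z\ge2$, we get $\mathbf P_x(Z_{\tau'}\ge2)\le16H\,\mathbf E_y\tau$. On the complementary event, $\tau'=\tau$ and the likelihood ratio is below 4. Hence $\mathbf E_x\tau\le(4+16tH)\,\mathbf E_y\tau$. ∎
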